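\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\triangleright}
\newcommand{\eps}{\varepsilon}

\title{Associative generation of discrete random variables:\\ representation and optimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete random variable can be generated in parallel by attaching an independent random state to each point of its support and merging the results with an associative operation. Aletti characterized these algorithms when the operation is the maximum. We treat every commutative and associative operation that keeps one of its two candidates, allowing arbitrary states and random merges. We prove that each of them conceals a maximum of independent keys, so the choice models they generate are exactly the independent random utility models. The exact generators whose states merge deterministically are classified by subordinators.

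The maximum is nevertheless a wasteful implementation. For total weight in $[1,R]$ and error $\eps$, we show that $\log_2\log R+\log_2\log(1/\eps)+O(1)$ bits of state are necessary and sufficient, while storing a key takes $\Omega(\log(1/\eps))$ bits. We also determine the memory of uniform reservoir sampling up to an additive constant.
\end{abstract}

\section{Introduction}

This paper determines what can be generated by independent local randomness followed by one associative selection, and how much memory the selection needs. The first question belongs to discrete choice theory as much as to simulation. The second includes the space complexity of reservoir sampling.

Suppose that the rows $1,\dots,n$ of a table carry weights $\alpha_i>0$, and that row $i$ must be selected with probability $\alpha_i/\sum_j\alpha_j$. Inversion and the alias method \cite{Devroye} begin by preprocessing the whole table. Two classical methods avoid this.

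The \emph{largest-key method} gives row $i$ the key $U_i^{1/\alpha_i}$, with $U_i$ independent and uniform on $(0,1)$, and returns the row with the largest key \cite{ES}. After a monotone transformation the key is $\log\alpha_i$ plus Gumbel noise, and no other additive noise works \cite{Yellott}. Aletti \cite{Aletti} proved that independent keys with distribution functions $F_\alpha$ give the required probabilities if and only if $F_\alpha=F^\alpha$ with $F$ continuous. Rounding the keys therefore destroys exactness; see also \cite[Remark~1]{PW}.

The \emph{reservoir method} \cite{Chao,Vitter} keeps one row together with the total weight seen, and chooses between two partial results in proportion to their totals. Approximate counters have been used to shorten the total \cite{GS}. However, counting to $N$ with relative accuracy $\eps$ takes on the order of $\min\{\log N,\ \log\log N+\log(1/\eps)\}$ bits \cite{NY}.

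Both methods fit the following scheme:
\begin{itemize}
\item each row draws a random state from its own data, independently of the other rows;
\item partial results are merged two at a time, in any order, and each merge keeps one of its two rows together with a new state.
\end{itemize}
The program of describing all generators made of a local step and one associative operation was proposed in \cite{Aletti}, where it was carried out for the maximum of real keys. Here the state space is arbitrary, the merge may be random, and no continuity or order is assumed. We require commutativity as well as associativity, since the rows of a table have no preferred order. There are three main results.
\begin{itemize}
\item \emph{Representation} (Theorem~\ref{thm:rep}). States can be randomized into real keys in such a way that the merge becomes the maximum. For a generator with the probabilities $\alpha_i/\sum_j\alpha_j$, the hidden keys are distributed as $U_i^{1/\alpha_i}$.
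\item \emph{Classification} (Theorem~\ref{thm:class}). If, moreover, the new state is a function of the two old states, then the generator compares levels and, within a level, adds masses drawn from a subordinator. The two classical methods are the extreme cases.
\item \emph{Optimal memory} (Theorem~\ref{thm:mem}). An intermediate case attains the least possible memory, up to an additive constant number of bits. Its dependence on the error is exponentially smaller than that of a key or a counter. For example, $16$ bits handle every total weight in $[1,2^{250}]$, fail with probability below $2^{-250}$, and are exact when they do not fail. A key needs more than $123$ bits to reach that error.
\end{itemize}

In choice theory, associativity is called path independence. For deterministic single-valued choice it amounts to maximizing an order \cite{Plott}. Versions for lotteries and average choices are studied in \cite{KM,AES,HO}. The closest result is that of Hamze Bajgiran and Owhadi \cite{HO}. Under a richness condition, they show that if the lottery chosen from a union is always a mixture of the lotteries chosen from its parts, then choice is described by a weak order and weights. This is the algebraic shape found in Theorem~\ref{thm:class}, which also determines the random local states that make such a rule exact. Theorem~\ref{thm:rep} allows the state of a partial result to be random and correlated with its winner. Then the mixture property is lost, and all independent random utility models appear.

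Several tools are borrowed. The identity satisfied by our merges defines Zinbiel algebras, whose connection with shuffles is classical \cite{Loday}. Recovering real keys from a random order through limiting ranks is a standard use of exchangeability \cite{JW,CE}. Normalized subordinators go back at least to \cite{Kingman}, and \cite{PW} uses subordinators to build keys for a different sampling problem. Geometric levels with a bounded count are familiar from adaptive sampling \cite{Flajolet}. The constant $\pi^{-2}$ in our lower bound is the one known from low-rank approximation of Cauchy matrices \cite{BT}.

Section~\ref{sec:ex} presents two generators outside the classical families. Section~\ref{sec:res} gives the definitions and results, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendix, after some preliminary lemmas.

\section{Motivating examples}\label{sec:ex}

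A \emph{record} is a pair $(i,x)$ consisting of a row and a state. The first example comes from simulation and the second from discrete choice.

\begin{example}[An exact generator with two integers]\label{ex:count}
A row of weight $\alpha$ draws an exponential variable $E$ of rate $\alpha$ and stores
\[
k=\lceil\log_2E\rceil,\qquad c=1+\mathrm{Poisson}\bigl(\alpha(2^k-E)\bigr).
\]
Two records $(i,(k,c))$ and $(i',(k',c'))$ are merged as follows.
\begin{center}
\begin{tabular}{c|c|l}
case & new state & row kept\\ \hline
$k<k'$ & $(k,c)$ & $i$\\
$k>k'$ & $(k',c')$ & $i'$\\
$k=k'$ & $(k,c+c')$ & $i$ with probability $c/(c+c')$, otherwise $i'$
\end{tabular}
\end{center}
To see why this is exact, give row $i$ a Poisson process of rate $\alpha_i$ on $(0,\infty)$. Its state records the first occupied cell $(2^{k-1},2^k]$ and the number of points in that cell. The final state records the same data for the superposition of the processes, and the final row is the owner of a uniformly chosen point of that cell. Given the superposition, each point belongs to row $i$ with probability $\alpha_i/\sum_j\alpha_j$. So the final row has the required law and is independent of the final state.

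The states are discrete and ties are frequent. Neither is possible for an exact largest-key method.
\end{example}

\begin{example}[Choice by successive comparisons]\label{ex:choice}
An agent compares alternatives two at a time. After each comparison she keeps one alternative and a summary of her experience, which may affect later comparisons. Associativity says that the way three such partial results are grouped has no effect.

For an instance with a random summary, let an alternative of weight $\alpha$ start with the \emph{second} point $x$ of a Poisson process of rate $\alpha$. To compare states $x$ and $y$, draw $u$ and $v$ independently and uniformly from $(0,x)$ and $(0,y)$. Keep the first alternative if $u<v$ and the second otherwise. The new state $z$ is the second smallest of $u,v,x,y$.

Given this outcome, $\min(u,v)$ is uniform on $(0,z)$, so drawing it again at the next comparison changes no probability. Hence the rule is associative. It selects the process with the earliest first point, and so produces the logit probabilities $\alpha_i/\sum_j\alpha_j$.
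\end{example}

Neither example stores a key. In both, however, the state determines the conditional law of a hidden variable, the first Poisson point, and the winner is the row for which this variable is extreme. We shall see that associativity forces such a variable to exist.

\section{Theoretical and applied results}\label{sec:res}

Throughout, $S$ is a standard Borel space, $|\mu|$ is the total mass of a finite measure, and $\log$ is the natural logarithm. For a Markov kernel $\kappa$ we write $\mu\kappa=\int\kappa(x,\cdot)\,\mu(dx)$.

\begin{definition}
A \emph{merge rule} is a nonnegative kernel $L$ from $S\times S$ to $S$ such that $L(x,y;S)+L(y,x;S)=1$. The random record $(i,x)\circ(j,y)$ lies in $\{i\}\times B$ with probability $L(x,y;B)$, and in $\{j\}\times B$ with probability $L(y,x;B)$.

A \emph{generator} is a merge rule together with probability laws $(\mu_\theta)_{\theta\in\Theta}$ on $S$. On rows of types $\theta_1,\dots,\theta_n$, with repetitions allowed, it draws independent states $X_i\sim\mu_{\theta_i}$. It then merges the records $(i,X_i)$ along a given binary tree, using fresh randomness at each node. The result is denoted by $(I,X)$.
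\end{definition}

Commutativity is built into this definition. For finite measures on $S$, put
\[
(\mu\bt\nu)(B)=\iint L(x,y;B)\,\mu(dx)\,\nu(dy),\qquad \mu*\nu=\mu\bt\nu+\nu\bt\mu .
\]
Thus $\mu*\nu$ is the law of the merged state, and $\mu\bt\nu$ is the part of it on which the first row is kept. A law is \emph{reachable} if it is obtained from the $\mu_\theta$ by finitely many (possibly zero) applications of $*$. The phrase \emph{almost all} refers to every reachable law and, for tuples of states, to every product of reachable laws.

\begin{definition}
A generator is \emph{associative} if, for almost all $(x,y,z)$, the records
\[
\bigl((1,x)\circ(2,y)\bigr)\circ(3,z)\qquad\text{and}\qquad(1,x)\circ\bigl((2,y)\circ(3,z)\bigr)
\]
have the same law. It is \emph{exact} if $\Theta=(0,\infty)$ and $P(I=i)=\alpha_i/\sum_j\alpha_j$ for every input $\alpha_1,\dots,\alpha_n$ and every tree.
\end{definition}

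Null sets are excluded so that the largest-key method with continuous keys is associative, with ties settled by a fair coin.

\begin{theorem}[Representation of associative generators]\label{thm:rep}
Consider an associative generator which is exact or has countably many types. There is a Markov kernel $\kappa$ from $S$ to $[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] Each $\mu_\theta\kappa$ has a continuous distribution function $F_\theta$. In the exact case, $F_\alpha(t)=t^\alpha$.
\item[(b)] Fix any input and any tree. Draw $T\sim\kappa(X,\cdot)$ from the final state, and draw $T_i\sim\kappa(X_i,\cdot)$ independently from the initial states. Then
\[
(X_1,\dots,X_n,\,I,\,T)\ \overset{d}{=}\ \Bigl(X_1,\dots,X_n,\ \operatorname*{arg\,max}_iT_i,\ \max_iT_i\Bigr).
\]
\end{enumerate}
\end{theorem}

The same kernel serves all types, inputs and trees, and the identity holds conditionally on the initial states. It therefore describes the operation itself as well as its output probabilities. For those probabilities it gives the following.

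\begin{corollary}[Characterization of independent random utility]\label{cor:rum}
Let $\Theta$ be countable. Choice probabilities $p(i\mid\theta_1,\dots,\theta_n)$, given for all finite inputs, are produced by an associative generator if and only if there are continuous distribution functions $F_\theta$ such that
\[
p(i\mid\theta_1,\dots,\theta_n)=\int\prod_{j\ne i}F_{\theta_j}\,dF_{\theta_i}.
\]
\end{corollary}

We can also say which local steps admit a suitable operation. Call a family $(\mu_\alpha)_{\alpha>0}$ \emph{usable} if it is the family of initial laws of some exact associative generator, possibly on a larger state space.

\begin{corollary}[Local laws and additive noise]\label{cor:local}
A family $(\mu_\alpha)$ is usable if and only if a single Markov kernel maps $\mu_\alpha$ to the law of $U^{1/\alpha}$ for every $\alpha$. In particular, the laws of $\log\alpha+Z$ form a usable family if and only if $Z+Z'$ is standard Gumbel for some $Z'$ independent of $Z$.
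\end{corollary}

Standard exponential noise is usable, because the product of a uniform variable and an independent $\mathrm{Gamma}(2)$ variable is exponential. Gaussian, Laplace and logistic noises are not usable at any scale, because their left tails are too heavy for a convolution factor of the Gumbel law.

\begin{remark}[The hypotheses are needed]\label{rem:sharp}
Take two types $a,b$. Consider the choice rule that is uniform on every input except the pair $\{a,b\}$, where $a$ has probability $2/3$. It is not an independent random utility model. Otherwise $V=F_a(T_b)$ would satisfy $EV^n=1/(n+1)$ for all $n\ge2$. This forces $V$ to be uniform, contradicting $EV=1/3$.

Nevertheless, a generator can produce this rule along every tree. Let the state record the types in a block of rows and the type of the kept row. Call a block special if it consists of one $a$ and one $b$, and merge as follows.
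\begin{itemize}
\item When a special block is formed, keep $a$ with probability $2/3$.
\item Against a nonspecial block of size $n$, a special block wins with probability $3/(2n+4)$ if it holds $a$, and $3/(n+2)$ if it holds $b$.
\item Between special blocks, $a$ beats $b$ with probability $1/8$, and equal types use a fair coin.
\item In all other cases, choose in proportion to the block sizes.
\end{itemize}
Induction on the tree shows that every nonspecial block has a uniform winner. So associativity cannot be weakened to independence of the output law from the tree.

The restriction to one stored row is also needed. The same rule is obtained by associatively retaining $n$ and the two rows with the largest uniform keys, and choosing between them at the end.
\end{remark}

\subsection{Generators with a deterministic state update}

Call a merge rule \emph{plain} if $L(x,y;\cdot)=K(x,y)\,\delta_{x\cdot y}$ for a measurable commutative operation $x\cdot y$. Only the choice of the row is then random.

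The \emph{level--mass rule} is the following plain rule on pairs $(\ell,m)\in[0,1]\times(0,\infty)$. If the levels $\ell,\ell'$ differ, keep the record with the higher level. If they agree, the new state is $(\ell,m+m')$, and the first row is kept with probability $m/(m+m')$. This rule is associative: along any tree it chooses among the rows of highest level in proportion to their masses.

A \emph{level system} is a countable, possibly empty, family of disjoint nonempty intervals $J_k=(a_k,b_k)\subseteq(0,1)$, each equipped with a subordinator $\xi_k$ (a finite nondecreasing L\'evy process) such that
\[
Ee^{-\lambda\xi_k(\alpha)}=e^{-\alpha\psi_k(\lambda)},\qquad \psi_k(\infty)=\log(b_k/a_k)\in(0,\infty].
\]
Let $\ell_k$ be the midpoint of $J_k$. The system defines initial laws as follows. A row of weight $\alpha$ draws $V=U^{1/\alpha}$. If $V$ lies in no $J_k$, its state is $(V,1)$. If $V\in J_k$, its state is $(\ell_k,m)$, where $m$ has the law of $\xi_k(\alpha)$ conditioned to be positive.

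\begin{theorem}[Classification of plain generators]\label{thm:class}
\leavevmode
\begin{enumerate}
\item[(a)] Every level system, with the level--mass rule, is an exact associative generator.
\item[(b)] For every exact associative generator with a plain rule, there are a level system and a measurable map $\varphi:S\to[0,1]\times(0,\infty)$ sending each $\mu_\alpha$ to the corresponding initial law of that system. For almost all $(x,y)$, the level--mass rule applied to $\varphi(x),\varphi(y)$ gives the state $\varphi(x\cdot y)$ and keeps the first row with probability $K(x,y)$.
\end{enumerate}
\end{theorem}

Some members of the family are listed below.
\begin{center}
\begin{tabular}{l|l|l}
intervals & $\psi_k(\lambda)$ & generator\\ \hline
none & & largest key\\
$(0,1)$ & $\lambda$ & reservoir\\
$(0,1)$ & $\log(1+\lambda)$ & normalized gamma variables\\
$(e^{-2^k},e^{-2^{k-1}})$, $k\in\mathbb Z$ & $2^{k-1}(1-e^{-\lambda})$ & Example~\ref{ex:count}
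\end{tabular}
\end{center}
If there is any interval, two rows share its level with positive probability and the merge needs a coin. Thus an exact associative generator whose merges are almost surely deterministic is the largest-key method, applied to a function of the state.

\subsection{Optimal memory}

The functions $t^\alpha$ are linearly independent. By Theorem~\ref{thm:rep}, so are the initial laws of an exact associative generator, which therefore has infinitely many states. We now allow a small error and count states. For the lower bounds we drop associativity and only ask that the rows be read once.

\begin{definition}
A \emph{one-pass generator with $M$ states} holds one row, which it cannot inspect, and a state from a set of size $M$. It stores the first row and draws a state from a law depending on that row's weight. At each later row it draws jointly a new state and a decision whether to replace the stored row. Their law depends only on the current state and the new weight. At the end it returns the stored row or, in designated states, reports failure.

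Its \emph{error} is the total variation distance between its output and the law $(\alpha_i/\sum_j\alpha_j)_i$, with failure counted as an extra outcome.
\end{definition}

Let $M(R,\eps)$ be the least number of states giving error at most $\eps$ on all inputs of total weight in $[1,R]$. The number of rows is unrestricted. Let $M_1(N,\eps)$ be the corresponding number for inputs of at most $N$ rows, all of weight $1$. As in \cite{NY}, what is counted is the memory retained between updates.

\begin{theorem}[Optimal memory]\label{thm:mem}
There are absolute constants $c,C>0$ such that the following holds for $R,N\ge2$, $0<\eps\le1/10$ and $s=\log(1/\eps)$.
\begin{enumerate}
\item[(a)] For weighted rows,
\[
c\,s\log R\ \le\ M(R,\eps)\ \le\ (\log_2R+5)\bigl(\log_2(1/\eps)+4\bigr).
\]
As $\eps\to0$, the constant $c$ can be replaced by $\pi^{-2}-o(1)$, uniformly in $R$.
\item[(b)] For unit weights,
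\[
c\,s\log(1+N/s)\ \le\ M_1(N,\eps)\ \le\ C\,s\log(1+N/s).
\]
\end{enumerate}
The upper bounds are attained by generators that are exact conditionally on not failing. Their merges are commutative and associative, provided the row attached to a failure state is disregarded.
\end{theorem}

The optimal number of bits in (a) is therefore
\[
\log_2\log R+\log_2\log(1/\eps)+O(1).
\]
As $R\to\infty$ and $\eps\to0$, the two bounds differ by $\log_2(\pi^2/\log^22)+o(1)$, which is less than $4.4$ bits in the limit. Requiring associativity, and exactness on success, costs at most this much. Requiring the state to be a key costs far more.

\begin{proposition}[Memory of the largest-key method]\label{prop:key}
Suppose that keys take $M$ values, and that ties are settled by a coin whose bias may depend on the tied value. On three rows of equal weight, read in order, the largest-key method has error at least $1/(12M^2)$. Hence error $\eps$ requires at least $\frac12\log_2(1/\eps)-2$ bits.
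\end{proposition}

\subsection{Vademecum for the choice of the operation}

If merges must be deterministic, Theorem~\ref{thm:class} leaves only the largest key. If they may use a coin and memory matters, Example~\ref{ex:count} with a capped count is optimal up to a few bits. One byte for the cell and one for the count give the figures quoted in the introduction.

When weights vary with time, the partial results can be kept in a balanced tree. Each internal node stores its short state and one bit identifying the winning child. After a weight changes, one redraws that leaf and repeats the $O(\log n)$ merges above it. For updates chosen independently of the generator's randomness, the guarantees of Theorem~\ref{thm:mem}(a) hold at each time.

\section{Conclusions}\label{sec:concl}

Among commutative and associative operations that keep one row, the maximum already generates every possible choice model. Other operations can implement the same model with much less memory, because they retain only the conditional law of the key.

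Three questions remain. We have not found the leading constant of $M(R,\eps)/(\log R\,\log(1/\eps))$, which asymptotically lies between $\pi^{-2}$ and $(\log2)^{-2}$. We have not classified exact generators whose operation is associative but not commutative, although the memory lower bounds apply to them. Finally, Remark~\ref{rem:sharp} shows that storing two rows enlarges the class of choice models, and the class obtained with $k$ rows is still to be described.

\appendix

\section{Preliminary results}

We use the following classical facts \cite[Sections VII.3, VII.4 and XIII.7]{Feller}.
\begin{itemize}
\item (Hausdorff.) A sequence with $m_0=1$ is the moment sequence of a probability law on $[0,1]$ if and only if $\sum_j(-1)^j\binom kj m_{n+j}\ge0$ for all $n,k\ge0$. Finite measures on $[0,1]$ are determined by their moments.
\item (De Finetti.) An infinite exchangeable sequence of indicators is i.i.d.\ Bernoulli$(T)$ conditionally on some $T\in[0,1]$. In particular, $T$ is almost surely the limit of the averages along any fixed infinite subsequence.
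\item If $e^{-\alpha\psi}$ is the Laplace transform of a probability law on $[0,\infty)$ for every $\alpha>0$, then these laws are the marginals of a subordinator.
\end{itemize}

The first lemma is a form of a well-known fact about proportional hazards. For a law on $[0,1]$ with distribution function $F$, let $[l_F,r_F]$ be the convex hull of its support.

\begin{lemma}\label{lem:haz}
Let $F,G$ be distribution functions of laws on $[0,1]$ with no common atom. Suppose that $G\,dF=K\,d(FG)$ for a constant $K$. Then either $r_G\le l_F$, or $r_F\le l_G$, or $F$ is continuous and $G=F^\gamma$ for some $\gamma>0$.
\end{lemma}

\begin{proof}
By integration, $K$ is the probability that a variable with law $F$ exceeds an independent one with law $G$. The cases $K=1$ and $K=0$ give the first two alternatives.

Let $0<K<1$ and $H=FG$. Since there is no common atom, $dH=G\,dF+F\,dG$, so $F\,dG=(1-K)\,dH$. An atom of $H$ would be an atom of both $F$ and $G$. Hence $H$ is continuous on $\mathbb R$. On the half-line $\{H>0\}$, the function $F$ is continuous and $dF/F=K\,dH/H$. As $F(1)=H(1)=1$, we get $F=H^K$ there. Monotonicity extends this to $\{H=0\}$. Likewise $G=H^{1-K}$.
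\end{proof}

The next lemma is a special case of Boll's theorem on location experiments \cite{Boll}. We include its short proof.

\begin{lemma}\label{lem:loc}
Let $Z,G$ be real random variables. If one Markov kernel maps the law of $u+Z$ to that of $u+G$ for every $u\in\mathbb R$, then $G\overset d=Z+Z'$ for some $Z'$ independent of $Z$.
\end{lemma}

\begin{proof}
Let $V_n$ be uniform on $[-n,n]$ and independent of $Z$. Apply the kernel to $X_n=V_n+Z$ to obtain $Y_n$, and put $D_n=Y_n-X_n$. Then $Z+D_n=Y_n-V_n$ has the law of $G$, so the pairs $(Z,D_n)$ are tight.

The total variation distance between $(Z,X_n)$ and $(Z,V_n)$ is at most $E\min(1,|Z|/(2n))$, which tends to $0$. Since $D_n$ is drawn from $X_n$ alone, the law of $(Z,D_n)$ is within the same distance of a product law. Any weak limit point $(Z,Z')$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $a_1,\dots,a_d>0$ satisfy $a_{k+1}\ge e^ha_k$ with $h>0$, and put $A_{kl}=a_k/(a_k+a_l)$. If $4d^2\delta e^{\pi^2/h}<1$, then every matrix whose entries are within $\delta$ of those of $A$ is invertible.
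\end{lemma}

\begin{proof}
The inversion formula for Cauchy matrices \cite{Schechter} gives
\[
(A^{-1})_{lk}=\frac{4a_l}{a_k+a_l}\,\beta_k\beta_l,\qquad \beta_k=\prod_{j\ne k}\frac{a_k+a_j}{a_k-a_j}.
\]
The function $\log\coth(x/2)=2\sum_{m\text{ odd}}e^{-mx}/m$ is decreasing, so
\[
\log|\beta_k|\le2\sum_{j\ge1}\log\coth(jh/2)\le\frac2h\int_0^\infty\log\coth(x/2)\,dx=\frac{\pi^2}{2h}.
\]
Thus the entries of $A^{-1}$ have modulus at most $4e^{\pi^2/h}$. If those of $\Delta$ have modulus at most $\delta$, every absolute row sum of $A^{-1}\Delta$ is less than $1$. Hence $A+\Delta$ is invertible.
\end{proof}

\section{Proofs of the main results}

\subsection{Representation}

Fix an associative generator. Call a finite measure \emph{admissible} if it is absolutely continuous with respect to a countable mixture of reachable laws. This class is closed under sums, positive multiples and restrictions. It is also closed under $\bt$: if $\mu\ll\sum_ip_i\lambda_i$ and $\nu\ll\sum_jq_j\lambda'_j$, then $\mu\bt\nu\ll\sum_{i,j}p_iq_j\,\lambda_i*\lambda'_j$.

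In the definition of associativity, consider the event that row $1$ is kept, and integrate over the three states. For admissible measures we obtain the Zinbiel identity
\begin{equation}\label{eq:Z}
(\mu\bt\nu)\bt\lambda=\mu\bt(\nu*\lambda).
\end{equation}
Consequently
\[
(\mu*\nu)*\lambda=\mu\bt(\nu*\lambda)+\nu\bt(\mu*\lambda)+\lambda\bt(\mu*\nu).
\]
The right side is symmetric, so $*$ is associative as well as commutative. Also $|\mu*\nu|=|\mu|\,|\nu|$. For admissible measures $\nu_j$ and a finite nonempty index set $A$, write $\nu_A$ for the $*$-product of the $\nu_j$, $j\in A$.

The generator only selects a winner. The first step is to construct from it a ranking of all the rows.

\begin{lemma}\label{lem:order}
Let $(\nu_i)_{i\in V}$ be a countable family of admissible probability laws. There is a random total order $\succ$ on $V$ such that:
\begin{enumerate}
\item[(i)] its restrictions to two disjoint sets are independent;
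\item[(ii)] its law is invariant under permutations of $V$ that preserve $i\mapsto\nu_i$;
\item[(iii)] $P(i\succ j\text{ for all }j\in A)=|\nu_i\bt\nu_A|$ whenever $A$ is finite and nonempty and $i\notin A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For nonempty words with distinct letters from $V$, define measures by $[i]=\nu_i$ and $[iw]=\nu_i\bt[w]$. For words $u,v$ with no common letter, let $\mathrm{Sh}(u,v)$ be the set of their interleavings. We claim that
\begin{equation}\label{eq:sh}
[u]*[v]=\sum_{w\in\mathrm{Sh}(u,v)}[w].
\end{equation}
Use induction on the total length. If $u=i$, then $[u]\bt[v]=[iv]$. If $u=iu'$ with $u'$ nonempty, then \eqref{eq:Z} and the inductive hypothesis give
\[
[u]\bt[v]=\nu_i\bt([u']*[v])=\sum_{w'\in\mathrm{Sh}(u',v)}[iw'].
\]
In both cases $[u]\bt[v]$ is the sum over the interleavings that start with the first letter of $u$. The term $[v]\bt[u]$ supplies the others. This proves \eqref{eq:sh}.

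Inserting one letter at a time in \eqref{eq:sh} shows that the sum of $[w]$ over all orderings $w$ of $A$ is $\nu_A$. Hence the nonnegative numbers $p(w)=|[w]|$ form a probability law on the orderings of $A$. Taking masses in \eqref{eq:sh} gives
\begin{equation}\label{eq:char}
p(u)\,p(v)=\sum_{w\in\mathrm{Sh}(u,v)}p(w).
\end{equation}
When $v$ is a single letter, this says that these laws are consistent under restriction. Kolmogorov's theorem gives a random order with $P(i_1\succ\dots\succ i_n)=p(i_1\cdots i_n)$.

Equation \eqref{eq:char} is (i) for finite sets, and this implies (i) in general. Property (ii) holds because $p(w)$ depends only on the corresponding sequence of laws. Summing $p(iw)$ over the orderings $w$ of $A$ gives (iii).
\end{proof}

The second step measures each row against infinitely many reference rows.

\begin{lemma}\label{lem:key}
Let $\rho$ be an admissible probability law. There is a Markov kernel $\kappa$ from $S$ to $[0,1]$ such that, writing $\hat\mu=\mu\kappa$,
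\begin{equation}\label{eq:mom}
\int t^n\,\hat\mu(dt)=|\mu\bt\rho^{*n}|\qquad(n\ge1)
\end{equation}
for every admissible $\mu$. The law $\hat\rho$ is uniform. If $\mu,\nu$ are admissible and $\hat\mu,\hat\nu$ have no atoms, then
\begin{equation}\label{eq:hom}
\widehat{\mu\bt\nu}\,(dt)=\hat\nu\bigl([0,t)\bigr)\,\hat\mu(dt).
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity it suffices to treat probability laws $\mu,\nu$. Apply Lemma~\ref{lem:order} to $V=\{1,2\}\cup W$, where $W=\{w_1,w_2,\dots\}$, with $\nu_1=\mu$, $\nu_2=\nu$ and $\nu_w=\rho$ for $w\in W$. For $i=1,2$, the indicators of $\{i\succ w\}$, $w\in W$, are exchangeable by (ii). Let $T_i$ be their limiting frequency. By (iii),
\[
ET_1^n=|\mu\bt\rho^{*n}|,\qquad ET_2^n=|\nu\bt\rho^{*n}|.
\]

\emph{The kernel.} Put $m_0(x)=1$, $m_n(x)=|\delta_x\bt\rho^{*n}|$ and $D_{n,k}=\sum_j(-1)^j\binom kjm_{n+j}$. These are bounded Borel functions, and
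\[
\int D_{n,k}\,d\mu=E\bigl[T_1^n(1-T_1)^k\bigr]\ge0.
\]
The inequality holds for every admissible measure, including restrictions to $\{D_{n,k}<0\}$. Therefore every admissible measure is carried by the Borel set $S_0$ on which all $D_{n,k}$ are nonnegative.

For $x\in S_0$, let $\kappa(x,\cdot)$ be the law with moments $m_n(x)$ given by Hausdorff's theorem. Off $S_0$, let it be uniform. Integrals of polynomials against $\kappa(x,\cdot)$ are measurable in $x$, so $\kappa$ is a kernel. It satisfies \eqref{eq:mom}, and hence $T_1\sim\hat\mu$ and $T_2\sim\hat\nu$. By (ii) and (iii), $|\rho\bt\rho^{*n}|=1/(n+1)$, so $\hat\rho$ is uniform.

\emph{The identity \eqref{eq:hom}.} Split $W$ into two infinite sets $W_1,W_2$. The frequency $T_i$ can be computed along $W_i$, so it is almost surely a function of the order on $\{i\}\cup W_i$. By (i), $T_1$ and $T_2$ are independent. As they have no atoms, they are almost surely different.

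By transitivity, $1\succ2$ implies $T_1\ge T_2$, and $2\succ1$ implies $T_2\ge T_1$. Hence $\{1\succ2\}=\{T_1>T_2\}$ almost surely. By \eqref{eq:mom}, \eqref{eq:Z} and (iii), the $n$th moment of $\widehat{\mu\bt\nu}$ is
\[
|(\mu\bt\nu)\bt\rho^{*n}|=|\mu\bt(\nu*\rho^{*n})|=P(1\succ2,\ 1\succ w_1,\dots,1\succ w_n).
\]
By (ii), the last probability is the same for any $n$ distinct elements of $W$. Average over all such choices from $w_1,\dots,w_N$, and let $N\to\infty$. Bounded convergence shows that it equals $E[T_1^n;\,T_1>T_2]$. For $n=0$ we have directly $|\mu\bt\nu|=P(T_1>T_2)$. So the two sides of \eqref{eq:hom} have the same moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
If $\Theta$ is countable, take $\rho=\sum_\theta c_\theta\mu_\theta$, with positive coefficients summing to $1$. Then $c_\theta\hat\mu_\theta\le\hat\rho$, so $\hat\mu_\theta$ has no atoms. In the exact case take $\rho=\mu_1$. By \eqref{eq:mom} and exactness, $\hat\mu_\alpha$ has moments $\alpha/(\alpha+n)$, so its distribution function is $t^\alpha$. This proves (a).

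Suppose that $\hat\mu$ and $\hat\nu$ have no atoms. Adding \eqref{eq:hom} to its symmetric version gives
\begin{equation}\label{eq:prod}
\widehat{\mu*\nu}\,([0,t])=\hat\mu([0,t])\,\hat\nu([0,t]).
\end{equation}
In particular $\widehat{\mu*\nu}$ has no atoms either.

Part (b) is trivial for $n=1$. For $n\ge2$, fix Borel sets $B_j$ and let $\nu_j$ be the restriction of $\mu_{\theta_j}$ to $B_j$. Induction on the tree, using \eqref{eq:Z}, gives
\[
P(X_j\in B_j\text{ for all }j,\ I=i,\ X\in\cdot\,)=\nu_i\bt\nu_{\{1,\dots,n\}\setminus\{i\}}.
\]
Apply $\kappa$. By \eqref{eq:hom} and \eqref{eq:prod}, the result is $\prod_{j\ne i}\hat\nu_j([0,t))\,\hat\nu_i(dt)$. This equals
\[
P(X_j\in B_j\text{ for all }j,\ T_j<T_i\text{ for all }j\ne i,\ T_i\in dt),
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rum} and~\ref{cor:local}]
In Corollary~\ref{cor:rum}, necessity follows from Theorem~\ref{thm:rep}, and the largest-key method gives sufficiency.

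In Corollary~\ref{cor:local}, necessity of the kernel is Theorem~\ref{thm:rep}(a). Conversely, given such a kernel on $S$, use the state space $S\sqcup[0,1]$. A merge first converts each argument in $S$ into a key by means of the kernel. It then keeps the larger key and its row, using a fair coin for ties. For almost all triples of states, the three keys are almost surely distinct, and both groupings return the largest. The generator is thus associative, and it is exact because the keys have distribution functions $t^\alpha$.

Finally, $t\mapsto-\log(-\log t)$ maps $U^{1/\alpha}$ to $\log\alpha+G$ with $G$ standard Gumbel. Lemma~\ref{lem:loc} gives necessity of the condition on $Z$. For sufficiency, use the kernel that adds $Z'$ and then inverts this map.
\end{proof}

\subsection{Classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(a) The exponent $\psi_k$ is continuous and strictly increasing. Therefore
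\begin{equation}\label{eq:lam}
\psi_k(\lambda_k(t))=\log(b_k/t)
\end{equation}
defines a decreasing homeomorphism $\lambda_k:J_k\to(0,\infty)$. Attach independent keys to the rows as follows. A state $(\ell_k,m)$ gets a key in $J_k$ with distribution function $e^{-m\lambda_k(t)}$. A state $(v,1)$ with $v\notin\bigcup_kJ_k$ gets the key $v$. Almost surely, no two rows share a level of this second kind.

Keys at different levels are ordered as their levels. At level $\ell_k$, the image of the key under $\lambda_k$ is exponential with rate $m$. Given the states, the row with the largest key thus has the law prescribed by the level--mass rule.

Since $P(\xi_k(\alpha)=0)=(a_k/b_k)^\alpha$, equation \eqref{eq:lam} gives
\[
E\bigl[e^{-\lambda_k(t)\xi_k(\alpha)}\bigm|\xi_k(\alpha)>0\bigr]=\frac{t^\alpha-a_k^\alpha}{b_k^\alpha-a_k^\alpha},\qquad t\in J_k.
\]
This is the distribution function of $U^{1/\alpha}$ conditioned to lie in $J_k$. So the key of a row of weight $\alpha$ is distributed as $U^{1/\alpha}$, and the generator is exact.

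\smallskip
(b) Take $\kappa$ from Lemma~\ref{lem:key} with $\rho=\mu_1$. Let $G_x$ be the distribution function of $\kappa(x,\cdot)$, and let $J_x=(l_{G_x},r_{G_x})$, which may be empty.

\emph{Good pairs.} By \eqref{eq:prod}, $\hat\mu$ has no atoms for any reachable $\mu$. Two independent keys therefore tie with probability zero, so $G_x$ and $G_y$ have no common atom for almost all $(x,y)$. Apply \eqref{eq:hom} to all restrictions of two reachable laws, and compare moments. For almost all $(x,y)$ we obtain
\[
K(x,y)\,dG_{x\cdot y}=G_y\,dG_x,\qquad K(y,x)\,dG_{x\cdot y}=G_x\,dG_y.
\]
Adding these identities gives
\begin{equation}\label{eq:good}
G_{x\cdot y}=G_xG_y,\qquad G_y\,dG_x=K(x,y)\,d(G_xG_y).
\end{equation}
Call a pair \emph{good} if it has no common atom and satisfies \eqref{eq:good}.

\emph{The levels.} Among states with continuous $G_x$, call $x$ and $y$ equivalent if $G_y$ is a positive power of $G_x$. The classes are Borel, because the exponent can be read at one point and the equality checked at rational points. By Lemma~\ref{lem:haz}, if $(x,y)$ is good and $\kappa(y,J_x)>0$, then $x$ and $y$ are equivalent.

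Let $C_k$ be the classes of positive $\rho$-measure, of which there are countably many. On $C_k$ write $G_x=H_k^{m(x)}$, where $H_k$ is the distribution function of a fixed member. Let $J_k=(a_k,b_k)$ be the common interval $J_x$. For $k\ne k'$ there is a good pair in $C_k\times C_{k'}$, so $J_k$ and $J_{k'}$ are disjoint by Lemma~\ref{lem:haz}.

By Fubini's theorem, almost every $x$ forms a good pair, in both orders, with $\rho$-almost every $y$. Fix such an $x$.
\begin{itemize}
\item If $J_x\ne\emptyset$, then $\hat\rho(J_x)>0$. So $\kappa(y,J_x)>0$ on a set of positive $\rho$-measure, and $x$ belongs to some $C_k$.
\item If $J_x=\emptyset$, then $\kappa(x,\cdot)$ is the point mass at $l_{G_x}$. This point lies in no $J_k$, since otherwise $x$ would be equivalent to a member of $C_k$.
\end{itemize}

Define $\varphi(x)=(\ell_k,m(x))$ on $C_k$, and $\varphi(x)=(l_{G_x},1)$ elsewhere. Note that $\varphi(x)$ depends only on $G_x$. Consider a good pair of states of the two kinds just described. If both lie in $C_k$, then \eqref{eq:good} gives
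\[
G_{x\cdot y}=H_k^{m(x)+m(y)},\qquad K(x,y)=\frac{m(x)}{m(x)+m(y)}.
\]
Otherwise their levels differ, and the key of the higher state almost surely exceeds the other key. By \eqref{eq:good}, the higher state wins with probability $1$, and $G_{x\cdot y}$ equals its distribution function. In both cases $\varphi$ carries the merge to the level--mass rule.

\emph{The laws.} Let $x\sim\mu_\alpha$ and $V\sim\kappa(x,\cdot)$, so that $V$ is distributed as $U^{1/\alpha}$. Almost surely, $x\in C_k$ if and only if $V\in J_k$, and $\varphi(x)=(V,1)$ when $V$ lies in no $J_k$. For $t\in J_k$ we therefore have
\begin{equation}\label{eq:mass}
t^\alpha=a_k^\alpha+\int_{C_k}H_k(t)^{m(x)}\,\mu_\alpha(dx).
\end{equation}
It follows that $H_k$ is strictly increasing on $J_k$. Hence $\lambda_k=-\log H_k$ is a homeomorphism from $J_k$ onto $(0,\infty)$. Define $\psi_k$ by \eqref{eq:lam}, so that $\psi_k(\infty)=\log(b_k/a_k)$. Consider the probability law
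\[
\eta_\alpha(B)=b_k^{-\alpha}\Bigl(a_k^\alpha\,\delta_0(B)+\mu_\alpha\{x\in C_k:m(x)\in B\}\Bigr)
\]
on $[0,\infty)$. By \eqref{eq:mass}, its Laplace transform is $e^{-\alpha\psi_k}$. So the $\eta_\alpha$ are the marginals of a subordinator $\xi_k$. Given $x\in C_k$, the mass $m(x)$ has the law of $\xi_k(\alpha)$ conditioned to be positive, as required.
\end{proof}

\subsection{Memory}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:mem}]
Let $r=\lceil\log_2(3/\eps)\rceil$, so that $s\le r\le3s$.

(a) Put $q=\lceil\log_2(6R)\rceil$ and $t_j=2^jr/(6R)$. Use the cells $A_0=(0,t_0]$ and $A_j=(t_{j-1},t_j]$ for $1\le j\le q$. Give row $i$ an independent Poisson process of rate $\alpha_i$. Its state consists of the index of the first occupied cell and the number of points in that cell. All counts above $r$ are represented by one symbol $\top$, and one further state indicates that all cells are empty. This empty state and the states with count $\top$ are the failure states. The number of states is
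\[
(q+1)(r+1)+1\le(\log_2R+5)\bigl(\log_2(1/\eps)+4\bigr).
\]

Merge as in Example~\ref{ex:count}. The empty state loses to every other state, and a sum that involves $\top$ or exceeds $r$ becomes $\top$. If the new state is a failure state, keep either row. Along any tree the result has the smallest cell index and the capped sum of the counts at that index. Unless it is a failure state, its row is chosen in proportion to those counts. This proves commutativity and associativity.

The final state is a function of the superposed process. As in Example~\ref{ex:count}, the returned row therefore has exactly the required law conditionally on success. The error is thus the failure probability.

Let the total weight be $w\in[1,R]$, and let $\tau_1<\tau_2<\cdots$ be the superposed points. Failure requires one of three events.
\begin{itemize}
\item All cells are empty. This has probability $e^{-wt_q}\le e^{-r}$.
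\item The cell $A_0$ contains more than $r$ points. This has probability at most $(wt_0)^r/r!\le(e/6)^r$.
\item The first occupied cell is some $A_j$ with $j\ge1$, and it contains more than $r$ points. Then $\tau_1\ge\tau_{r+1}/2$. Given $\tau_{r+1}$, the first $r$ points are the order statistics of independent uniform points in $(0,\tau_{r+1})$. So this inequality has probability $2^{-r}$.
\end{itemize}
The failure probability is at most $3\cdot2^{-r}\le\eps$. The $16$-bit example corresponds to $R=2^{250}$, $q=253$ and $r=255$.

(b) If $N\le r$, use the reservoir method with an exact counter. It has $N$ states, and $N=O(s\log(1+N/s))$ because $N\le3s$. Counts above $N$ may be assigned to one extra failure state.

If $N>r$, put $q=\lceil\log_2(6N/r)\rceil$ and $t_j=2^{j-q}$. Repeat the construction in (a), giving each row a single uniform point in $(0,1)$. By symmetry the returned row is uniform conditionally on success. The first failure event cannot occur. The second has probability at most $\binom Nr2^{-qr}\le(e/6)^r$, and the third at most $2^{-r}$ by the same argument as before. There are $(q+1)(r+1)=O(s\log(1+N/s))$ states.
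\end{proof}

For the lower bounds, a direct application of Lemma~\ref{lem:cauchy} is too weak when $R$ is very large compared with $1/\eps$. We first show that distant scales of weight use essentially disjoint sets of states, and then apply the lemma at each scale. Put
\[
h=\begin{cases}s,&s<40,\\ \pi^2/(s-7\log s),&s\ge40.\end{cases}
\]
Since $s\ge\log10$, in both cases $5\le hs\le1600$.

\begin{lemma}\label{lem:lower}
Let $a_1,\dots,a_D>0$ satisfy $a_{k+1}\ge e^ha_k$. On a set of $M$ states, let $p_1,\dots,p_D$ be probability vectors and let $1\ge g_1\ge\dots\ge g_D\ge0$ be functions such that
\begin{equation}\label{eq:approx}
\Bigl|\sum_xp_k(x)g_l(x)-\frac{a_k}{a_k+a_l}\Bigr|\le\eps\qquad\text{for all }k,l.
\end{equation}
Then $M\ge D/2$. If $s\ge40$, then $M\ge(1-1/s)D$.
\end{lemma}

\begin{proof}
Let $\tau(x)$ be the number of indices $l$ with $g_l(x)\ge1/2$, and put $u=\lceil s/h\rceil$.

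If $\tau(x)\ge k+u$, then $k+u\le D$ and $g_{k+u}(x)\ge1/2$. By \eqref{eq:approx}, the $p_k$-mean of $g_{k+u}$ is at most $e^{-uh}+\eps\le2\eps$. Hence $p_k(\tau\ge k+u)\le4\eps$. Similarly, if $\tau(x)<k-u$, then $k-u\ge1$ and $1-g_{k-u}(x)>1/2$. The $p_k$-mean of $1-g_{k-u}$ is also at most $2\eps$. Together these give
\begin{equation}\label{eq:local}
p_k(k-u\le\tau<k+u)\ge1-8\eps>0.
\end{equation}

If $s<40$, then $u=1$. For each $k$ some state has $\tau\in\{k-1,k\}$, and a state serves at most two values of $k$. Thus $M\ge D/2$.

Let $s\ge40$ and $d=\lfloor s^3\rfloor$. For a block $B=\{k_0,\dots,k_1\}$ of at most $d$ consecutive indices, put
\[
S_B=\{x:k_0-u\le\tau(x)<k_1+u\},\qquad P_{kl}=\sum_{x\in S_B}p_k(x)g_l(x)\quad(k,l\in B).
\]
By \eqref{eq:approx} and \eqref{eq:local}, $P_{kl}$ is within $9\eps$ of $a_k/(a_k+a_l)$. Moreover
\[
36\,d^2\eps\,e^{\pi^2/h}\le36\,s^6e^{-s}e^{s-7\log s}=36/s<1.
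\]
Lemma~\ref{lem:cauchy} shows that $P$ has rank $|B|$. Its rank is at most $|S_B|$, so $|S_B|\ge|B|$.

Starting at index $1$, alternate blocks of $d$ indices with gaps of $2u$ indices, stopping at $D$. The sets $S_B$ of different blocks are disjoint, and the blocks contain at least $Dd/(d+2u)$ indices. Since $2u\le2s^2/\pi^2+2\le s^2/4\le d/s$, we conclude that $M\ge(1-1/s)D$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:mem}]
(a) Take $D=\lfloor h^{-1}\log R\rfloor+1$ and $a_k=\frac12e^{(k-1)h}$. Every sum $a_k+a_l$ lies in $[1,R]$. Let $p_k$ be the law of the state after one row of weight $a_k$. Starting from state $x$, feed the generator rows of weights
\[
a_1,\ a_2-a_1,\ a_3-a_2,\ \dots,
\]
and let $g_l(x)$ be the probability that none of the first $l$ of them replaces the stored row. These functions are nonincreasing in $l$.

The sum $\sum_xp_k(x)g_l(x)$ is the probability that the initial row is still stored after further rows of total weight $a_l$. It is at least the probability of returning the initial row. It is at most one minus the probability of returning a later row. The error guarantee therefore gives \eqref{eq:approx}.

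Lemma~\ref{lem:lower} yields $M\ge(\log R)/(2h)\ge s\log R/3200$. For $s\ge40$ it yields
\[
M\ge\pi^{-2}(1-1/s)(s-7\log s)\log R,
\]
which is the stated asymptotic bound.

(b) Put $a_1=1$ and $a_{k+1}=\lceil e^ha_k\rceil$, and let $D\ge1$ be the last index with $a_D\le N/2$. By induction,
\[
a_k\le\frac{e^{kh}-1}{e^h-1}\le\frac{e^{kh}-1}{h}.
\]
Consequently
\[
D\ge\max\bigl\{1,\lfloor h^{-1}\log(1+hN/2)\rfloor\bigr\}\ge\frac{\log(1+hN/2)}{2h}\ge\frac{s\log(1+N/s)}{3200}.
\]
Let $p_k$ be the law of the state after $a_k$ rows. Let $g_l(x)$ be the probability of no replacement during $a_l$ further rows, starting from $x$. The argument in (a), applied to the first $a_k$ rows as a group, gives \eqref{eq:approx}. Hence $M\ge D/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $q_x$ be the probability of the key value $x$, and let $f_x$ be the probability of a smaller value. Let $\gamma_x$ be the probability that a new row wins a tie at $x$. The middle row is returned with probability
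\[
\sum_xq_x(f_x+\gamma_xq_x)\bigl(f_x+(1-\gamma_x)q_x\bigr)\le\sum_xq_x\Bigl(f_x+\frac{q_x}2\Bigr)^2=\frac13-\frac1{12}\sum_xq_x^3.
\]
The equality follows by integrating $t^2$ over the intervals $[f_x,f_x+q_x]$, which partition $[0,1]$. By convexity, $\sum_xq_x^3\ge M^{-2}$.
\end{proof}

\end{document}
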